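# An Elementary Convergence Analysis of Complementary Candid Incremental Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report gives a short, self-contained proof of the theorem of Zhang and Weng that the estimates $v_i(n)$ of the complementary candid incremental PCA algorithm, started at random, converge to $\pm\lambda_i e_i$ with probability 1. The proof uses no differential equation and no stochastic approximation theory. All it needs from the data is the strong law of large numbers.

## 1 Introduction

Principal component analysis (PCA) represents $d$-dimensional data by their coordinates along the leading eigenvectors of the covariance matrix. When $d$ is large, this matrix is expensive to form and to store. Incremental methods [1][2] avoid it by updating the eigenvector estimates after each sample. Complementary candid incremental PCA (CCIPCA), later called candid covariance-free incremental PCA [3], is such a method, and it has no learning rate to tune.

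The only convergence proof for CCIPCA that we know is that of Zhang and Weng [4], to which later work refers [5]. It passes to a differential equation by a theorem of Kushner and Clark [6], analyzes that equation in eigenvector coordinates, and treats the later eigenvectors by a perturbed equation. Three of its steps are incomplete. The noise lemma fails as stated (see section 2), the iterates are not shown to lie in a compact part of the domain of attraction, and the perturbation is dropped without an estimate.

We replace this route by one deterministic theorem, which serves for every eigenvector. It rests on three short computations. A cubic function increases, so the estimate approaches the origin or a set of eigenvectors. A weighted volume increases, so almost no start leads to the origin. A quadratic form in the difference of two estimates increases, so almost no start leads to a wrong eigenvector.

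The closest work in method is that of Qiu, Ma, Milzarek and Zhang [7]. Extending the approach of Lee et al. [8], they fix the sample path, show that the trapped starting points form a null set, and apply Fubini's theorem. We follow the same plan. Their theorem and the related one of Muşat and Boumal [9] require the construction of invariant graphs, and they do not cover the origin, where CCIPCA is singular. We need only the classical cone estimate that underlies such constructions. Deterministic analysis over blocks of steps appears in Kulkarni and Horn [10]. The cubic function is of the type studied by Auchmuty [11], and Demir and Dogan [12] use a cubic penalty for online PCA. The use of a weighted volume is in the spirit of Rantzer [13]. No result of these papers is assumed.

Section 2 states the algorithm and the theorem. Section 3 relates a single update rule to a gradient iteration, section 4 proves its convergence, and section 5 applies it to each eigenvector in turn.

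## 2 The Algorithm

Write $\hat v=v/\|v\|$. Given samples $u(n)\in R^d$ and nonzero initial vectors $v_1(n_0),\dots,v_k(n_0)$, CCIPCA computes, for $n>n_0$ and $i=1,\dots,k$,

$$v_i(n)=\frac{n-1}{n}\,v_i(n-1)+\frac1n\,u_i(n)u_i^T(n)\,\hat v_i(n-1), \tag{1}$$

$$u_{i+1}(n)=\big[I-\hat v_i(n)\hat v_i^T(n)\big]u_i(n), \tag{2}$$

where $u_1(n)=u(n)$. We make the following assumptions.

1. The $u(n)$ are independent and identically distributed, with mean zero and finite covariance matrix $A$.
2. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $A$, with orthonormal eigenvectors $e_1,\dots,e_d$, satisfy $\lambda_1>\dots>\lambda_k>\lambda_{k+1}$, where $\lambda_{d+1}=0$.
3. The initial vectors are given at an index $n_0\ge1$, have a joint density, and are independent of $\{u(n)\}_{n>n_0}$.

**Theorem 2.1** *With probability 1, for each $i\le k$, $v_i(n)$ converges to $\lambda_ie_i$ or to $-\lambda_ie_i$.*

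Assumption 1 is that of [4], and the samples need not be bounded. Assumption 2 follows from the condition $\lambda_1>\dots>\lambda_d>0$ used in [4, section 4.1]. Assumption 3 makes precise the random start of [4, section 4.4], except that the initial vector has index 0 there.

This correction of the index is necessary. At $n=1$, Eq. (1) gives the old estimate weight zero and makes $v_1(1)$ a multiple of $u(1)$. Then $u_2(1)=v_2(1)=0$, and the next step is undefined. Even for $k=1$ the conclusion would be false. Let $u(n)$ be uniform on $\{\pm2e_1,\pm e_2\}\subset R^2$, so that $A=\mathrm{diag}(2,1/2)$. With probability $1/2$, $v_1(1)$ lies on the $e_2$ axis, which the estimate then never leaves. In the same example $u(n)u^T(n)-A=\pm\mathrm{diag}(2,-1/2)$, so the noise does not tend to zero, contrary to [4, Lemma 3.1].

If $k=1$ and the samples have a density, a start at index 0 is still covered, because $v_1(1)$ then satisfies assumption 3.

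## 3 Relation to a Gradient Iteration

Sections 3 and 4 are deterministic. Fix vectors $y(n)\in R^d$ such that the matrices $Y(n)=y(n)y^T(n)$ satisfy

$$\frac1n\sum_{l=n_0+1}^{n}Y(l)\to B. \tag{3}$$

Suppose that the largest eigenvalue $\lambda$ of $B$ is positive and simple, with unit eigenvector $e$. The matrix $B$ may be singular. An *orbit* is a solution, with nonzero initial value, of

$$n\,v(n)=(n-1)\,v(n-1)+Y(n)\hat v(n-1),\qquad n>n_0\ge1. \tag{4}$$

Taking the inner product with $\hat v(n-1)$ shows that $n\|v(n)\|$ never decreases, so an orbit never vanishes. Since $\|Y(n)\|=\mathrm{tr}\,Y(n)$, Eq. (3) and Eq. (4) show that every orbit is bounded.

**Lemma 3.1** *There are integers $n_0<n_1<\cdots$ with the following property. If $h_t=1-n_t/n_{t+1}$ and $B_t$ is the mean of $Y(n)$ over the block $n_t<n\le n_{t+1}$, then $h_t\to0$, $\sum_t h_t=\infty$ and $B_t\to B$.*

*Proof.* Given $n_t$, let $\delta_t$ be the supremum over $n\ge n_t$ of the norm of the difference between the two sides of Eq. (3). Let $n_{t+1}$ be the least integer exceeding $n_t(1+\sqrt{\delta_t})$. Then $\delta_t\to0$ and $h_t\le\sqrt{\delta_t}+1/n_t\to0$. The product $\prod_t(1-h_t)$ telescopes to 0, so $\sum_t h_t=\infty$. Finally,

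$$\|B_t-B\|\le\delta_t\,\frac{n_{t+1}+n_t}{n_{t+1}-n_t}\le\delta_t+2\sqrt{\delta_t}\to0.\qquad\triangleleft$$

Below, $o(1)$ refers to $t\to\infty$. Summing Eq. (4) gives, for $n_t\le n\le n_{t+1}$,

$$v(n)-v(n_t)=\frac1n\sum_{l=n_t+1}^{n}\big[Y(l)\hat v(l-1)-v(n_t)\big]. \tag{5}$$

The coefficients in this sum are small in total:

$$\frac1n\sum_{l=n_t+1}^{n}\big(\|Y(l)\|+1\big)\le\frac{h_t}{1-h_t}\,(\mathrm{tr}\,B_t+1)=O(h_t). \tag{6}$$

Define

$$f(w)=\tfrac12w^TBw-\tfrac13\|w\|^3,\qquad g(w)=\nabla f(w)=Bw-\|w\|w.$$

**Lemma 3.2** *Let $w_t=v(n_t)$ for an orbit $v$. Then $v(n)-w_t=O(h_t)$ for $n_t\le n\le n_{t+1}$, and*

$$f(w_{t+1})-f(w_t)=h_t\left(\frac{\|g(w_t)\|^2}{\|w_t\|}+o(1)\right). \tag{7}$$

*Proof.* The first claim follows from Eq. (5) and Eq. (6). The identity $\|w\|\hat v-w=(\|w\|-\|v\|)\hat v+(v-w)$ then gives $\|w_t\|\hat v(n)=w_t+O(h_t)$ in the block, however small $w_t$ is. Multiplying Eq. (5) at $n=n_{t+1}$ by $\|w_t\|$, we get

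$$\|w_t\|(w_{t+1}-w_t)=h_t\big(B_tw_t-\|w_t\|w_t\big)+O(h_t^2)=h_t\big(g(w_t)+o(1)\big).$$

Take the inner product with the bounded vector $g(w_t)/\|w_t\|=B\hat w_t-w_t$. The left side becomes $g(w_t)^T(w_{t+1}-w_t)$. This equals $f(w_{t+1})-f(w_t)+O(h_t^2)$, because $g$ is Lipschitz on bounded sets. $\triangleleft$

**Theorem 3.1** *For every orbit there is a number $\mu$ such that $\|v(n)\|\to\mu$ and $(B-\mu I)v(n)\to0$. In particular, $\mu$ is zero or an eigenvalue of $B$.*

*Proof.* We have $6f(w)=\|w\|^3+3w^Tg(w)$. If $g(w)=0$, then $\|w\|$ is zero or an eigenvalue of $B$. So $f$ has finitely many critical values.

Suppose that $f(w_t)$ does not converge. Then there is a noncritical value $c$ with $f(w_t)\ge c>f(w_{t+1})$ for infinitely many $t$. Along these $t$, Eq. (7) forces $f(w_t)\to c$ and $g(w_t)\to0$. A limit point of these $w_t$ is a critical point with value $c$, a contradiction. Thus $f(w_t)$ converges.

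Suppose next that $w_t$ has a limit point $p$ with $g(p)\ne0$. Let $U$ be a small ball about $p$, of radius $\rho$. By Lemma 3.2, there are $c_1,c_2>0$ such that, for all large $t$ with $w_t\in U$,

$$f(w_{t+1})-f(w_t)\ge c_1h_t\ge c_2\|w_{t+1}-w_t\|.$$

Since $\sum_t h_t=\infty$, the sequence cannot stay in $U$. So it travels infinitely often from within $\rho/2$ of $p$ to the outside of $U$, and $f$ gains at least $c_2\rho/2$ on each late trip. This contradicts the convergence of $f(w_t)$.

Hence $g(w_t)\to0$, and the identity for $6f$ shows that $\|w_t\|$ has a limit $\mu$. Therefore $(B-\mu I)w_t\to0$. Lemma 3.2 carries both limits over to $v(n)$. $\triangleleft$

## 4 Prove $v(n)\to\pm\lambda e$

**Theorem 4.1** *For Lebesgue-almost every $v(n_0)$, the orbit converges to $\lambda e$ or to $-\lambda e$.*

We have to exclude $\mu<\lambda$ in Theorem 3.1. Fix such a $\mu$, either zero or an eigenvalue of $B$. An orbit with this value of $\mu$ has $e^Tv(n)\to0$, since $e^T(B-\mu I)=(\lambda-\mu)e^T$. For $\varepsilon>0$, let $Z_t$ be the set of nonzero vectors $z$ such that the orbit started from $v(n_t)=z$ satisfies

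$$\big|\,\|v(n)\|-\mu\,\big|\le\varepsilon\quad\text{and}\quad|e^Tv(n)|\le\varepsilon\qquad\text{for all }n\ge n_t. \tag{8}$$

These are Borel sets, and the steps of block $t$ carry $Z_t$ into $Z_{t+1}$. We will show that, for a suitable $\varepsilon$, $Z_t$ is null for all large $t$.

### 4.1 Each step expands volume

In the variable $s(n)=nv(n)$, step $n$ of Eq. (4) is the smooth map $F(s)=s+yy^T\hat s$ of $R^d\setminus\{0\}$ into itself, where $y=y(n)$. This map is one-to-one. Indeed, $F(s)=F(s')$ gives $s-s'=\tau y$ with $\tau=-y^T(\hat s-\hat s')$, so

$$\tau^2=-(s-s')^T(\hat s-\hat s')=-(\|s\|+\|s'\|)(1-\hat s^T\hat s')\le0.$$

The derivative of $F$ is $I+yy^T(I-\hat s\hat s^T)/\|s\|$. Its determinant $J(s)$ and the length of $F(s)$ satisfy

$$J(s)=1+\frac{\|y\|^2-(y^T\hat s)^2}{\|s\|}\ge1,\qquad \|F(s)\|\ge\hat s^TF(s)=\|s\|+(y^T\hat s)^2.$$

Multiplying, we have $\|F(s)\|J(s)\ge\|s\|+\|y\|^2$. Define the weighted volume $\nu(E)=\int_E\|s\|\,ds$. By change of variables, every Borel set $E\subset R^d\setminus\{0\}$ satisfies

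$$\nu(F(E))\ge\int_E\big(\|s\|+\|y\|^2\big)\,ds. \tag{9}$$

In particular, the preimage of a null set under a step is null.

### 4.2 $Z_t$ is null for $\mu=0$

Take $\varepsilon=\mathrm{tr}\,B/(d+3)$. Orbits from $Z_t$ have $\|s\|\le\varepsilon n_{t+1}$ throughout block $t$. Applying Eq. (9) to each step of the block gives

$$\nu(n_{t+1}Z_{t+1})\ge\nu(n_tZ_t)\prod_{n=n_t+1}^{n_{t+1}}\left(1+\frac{\|y(n)\|^2}{\varepsilon n_{t+1}}\right)\ge\nu(n_tZ_t)\left(1+\frac{h_t\,\mathrm{tr}\,B_t}{\varepsilon}\right).$$

Since $\nu(aE)=a^{d+1}\nu(E)$ for $a>0$, we have, for all large $t$,

$$\nu(Z_{t+1})\ge(1-h_t)^{d+1}\big(1+h_t(d+3+o(1))\big)\,\nu(Z_t)\ge(1+h_t)\,\nu(Z_t).$$

The product $\prod_t(1+h_t)$ diverges, while all the $Z_t$ lie in one ball. Hence $\nu(Z_t)=0$ for all large $t$.

### 4.3 $Z_t$ is null for $0<\mu<\lambda$

Let $\varepsilon\le\mu/2$, and take two orbits $v,v'$ started in $Z_T$. All estimates below are for $t\ge T$, and are uniform in $\varepsilon$, in $T$ and in the two orbits. Put $r=\|v\|$, $r'=\|v'\|$, $\Delta=v-v'$ and $D=\hat v-\hat v'$. Direct expansion gives

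$$D=H\Delta,\quad\text{where } H=\frac1r\left(I-\frac{\hat v'(v+v')^T}{r+r'}\right),$$

and also $\|\Delta\|^2=(r-r')^2+rr'\|D\|^2$. By Eq. (8), these two identities imply, respectively,

$$\mu\,e^TD=e^T\Delta+O(\varepsilon)\|\Delta\|,\qquad \mu\|D\|\le(1+O(\varepsilon))\|\Delta\|. \tag{10}$$

Subtract Eq. (5) for $v'$ from Eq. (5) for $v$:

$$\Delta(n)-\Delta(n_t)=\frac1n\sum_{l=n_t+1}^{n}\big[Y(l)D(l-1)-\Delta(n_t)\big]. \tag{11}$$

The matrix $H$ is a bounded, uniformly continuous function of $(v,v')$ on the set where $r,r'\in[\mu/2,3\mu/2]$. By Eq. (6), the right side of Eq. (11) is thus $O(h_t)\max_{n_t\le l\le n_{t+1}}\|\Delta(l)\|$. For large $t$, it follows that this maximum is at most $2\|\Delta(n_t)\|$. So $\Delta$ changes by $O(h_t)\|\Delta(n_t)\|$ within the block. Also, $H$ changes by $o(1)$, since $v$ and $v'$ change by $O(h_t)$. Hence $D(l-1)=D(n_t)+o(1)\|\Delta(n_t)\|$ in Eq. (11), and

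$$\Delta(n_{t+1})=\Delta+h_t\big(BD-\Delta+o(1)\|\Delta\|\big), \tag{12}$$

where from now on $\Delta$ and $D$ stand for their values at $n_t$.

Write $B=\lambda ee^T+B'$, so that $\mu\le\|B'\|<\lambda$. Fix $\theta\in(0,1)$ with $\gamma=(1-\theta)\lambda>\|B'\|$, and define

$$M=ee^T-\theta I,\qquad Q_t=\Delta^T(n_t)\,M\,\Delta(n_t).$$

Since $MB=\gamma ee^T-\theta B'$, Eq. (10) gives

$$\begin{aligned}
\mu\,\Delta^TMBD&\ge\gamma(e^T\Delta)^2-\big(\theta\|B'\|+O(\varepsilon)\big)\|\Delta\|^2\\
&=\gamma Q_t+\big[\theta(\gamma-\|B'\|)-O(\varepsilon)\big]\|\Delta\|^2.
\end{aligned}$$

Fix $\varepsilon$ so small that the last bracket is at least a positive constant. If $T$ is large, Eq. (12) then yields, for all $t\ge T$,

$$Q_{t+1}=Q_t+2h_t\big(\Delta^TMBD-Q_t+o(1)\|\Delta\|^2\big)\ge\big(1+2h_t(\gamma/\mu-1)\big)Q_t.$$

As $\gamma>\mu$, $\sum_t h_t=\infty$ and $Q_t$ is bounded, we must have $Q_T\le0$. But $e^TMe=1-\theta>0$, so $\Delta(n_T)$ is not a nonzero multiple of $e$. Thus every line parallel to $e$ meets $Z_T$ in at most one point, and $Z_T$ is null by Fubini's theorem.

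### 4.4 Summary

An orbit with $\mu<\lambda$ has $v(n_t)\in Z_t$ for all large $t$. There are finitely many values of $\mu$ and countably many $t$, and preimages of null sets are null. So the initial values of all such orbits form a null set.

Every other orbit has $\mu=\lambda$. By Theorem 3.1, its only possible limit points are $\lambda e$ and $-\lambda e$. Since $v(n)-v(n-1)\to0$ by Lemma 3.2, it converges to one of them. This proves Theorem 4.1. $\triangleleft$

## 5 Prove $v_i(n)\to\pm\lambda_ie_i$ by Induction

As observed after Eq. (4), no iterate vanishes. The iterates are therefore continuous functions of the samples and the nonzero initial vectors, and the sets on which they converge to given limits are Borel.

By the strong law of large numbers, with probability 1,

$$\frac1n\sum_{l=n_0+1}^{n}u(l)u^T(l)\to A. \tag{13}$$

Fix any sample sequence satisfying Eq. (13). We show by induction on $i\le k$ that, for almost every $(v_1(n_0),\dots,v_i(n_0))$, we have $v_j(n)\to\pm\lambda_je_j$ for all $j\le i$. For $i=0$ there is nothing to prove.

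Fix $v_1(n_0),\dots,v_{i-1}(n_0)$ for which the first $i-1$ limits hold. This determines the sequence $u_i(n)$, which does not depend on $v_i(n_0)$. By Eq. (2), $u_i(n)=\Pi(n)u(n)$, where

$$\Pi(n)=\big[I-\hat v_{i-1}(n)\hat v_{i-1}^T(n)\big]\cdots\big[I-\hat v_1(n)\hat v_1^T(n)\big]\ \to\ \Pi=I-\sum_{j<i}e_je_j^T.$$

Both matrices have norm at most 1, so

$$\big\|u_i(n)u_i^T(n)-\Pi u(n)u^T(n)\Pi\big\|\le2\,\|\Pi(n)-\Pi\|\,\|u(n)\|^2.$$

The running means of the right side tend to zero, because $\Pi(n)\to\Pi$ and the running means of $\|u(n)\|^2$ are bounded. Hence $y(n)=u_i(n)$ satisfies Eq. (3) with

$$B=\Pi A\Pi=\sum_{j\ge i}\lambda_je_je_j^T.$$

By assumption 2, the largest eigenvalue $\lambda_i$ of $B$ is positive and simple. Theorem 4.1 gives $v_i(n)\to\pm\lambda_ie_i$ for almost every $v_i(n_0)$, and Fubini's theorem completes the induction.

Thus, for almost every sample sequence, the bad initial vectors form a null set. By assumption 3 and Fubini's theorem again, failure has probability zero. This proves Theorem 2.1. $\triangleleft$

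## 6 Conclusions

From a random start, all $k$ estimates of CCIPCA converge to $\pm\lambda_ie_i$ with probability 1, and a finite covariance matrix is the only moment condition required. Assumption 1 entered only through Eq. (13). The same proof therefore covers stationary ergodic samples with finite covariance, as well as repeated passes over a fixed data set.
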